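\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\kl}{\operatorname{kl}}
\renewcommand{\epsilon}{\varepsilon}

\title{Optimal Selective Sampling for Online Prediction with Experts\\ against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary prediction with $N$ experts when the forecaster chooses which labels to see. Castro, Hellstr\"om and van Erven keep the regret bound $\sqrt{n\ln(N)/2}$ over $n$ rounds while requesting about $\sqrt n/\Delta^2$ labels if one expert leads by $\Delta$ per round in expectation. We show that an adversary who reacts to the queries can raise the regret of their forecaster to order $n^{3/4}$. We then give a forecaster that meets the original regret bound against every adaptive adversary and, for large $n$, requests $O(\ln n\,\ln(Nn)/\Delta^2)$ labels under the gap condition. Its label complexity is optimal on every i.i.d.\ stream $P$ with a unique best expert, and two regimes appear. If no function of the advice beats the best expert, the optimum is $(C(P)/8+o(1))\ln^2 n$, with a constant that we identify exactly. Otherwise it is $\Theta(\ln n)$. The lower bounds apply even to forecasters that know $P$.
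\end{abstract}

\section{Introduction}

A forecaster that sees every label can predict $n$ binary outcomes with expected regret at most $B_0=\sqrt{n\ln(N)/2}$ relative to the best of $N$ experts \citep{cbl06}. When labels are expensive, one would like the same guarantee from far fewer observations. On the hardest sequences this is impossible \citep{cls05}. However, \citet{che23} showed that a forecaster can keep the bound $B_0$ and still save labels on easy sequences. If one expert beats all others by $\Delta$ per round in expectation, theirs requests about $\sqrt n/\Delta^2$ labels.

That result leaves open how many labels are really needed. It also raises the question of who generates the sequence. With full information, the bound $B_0$ holds against an adversary that watches the forecaster. A forecaster that samples rarely is more exposed, because such an adversary can see when its estimates have gone wrong. Indeed, one adaptive decision suffices to force regret of order $n^{3/4}$ on the forecaster of \citet{che23} (Theorem~\ref{thm:fail}).

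Our main contribution is a single forecaster that improves both halves of their best-of-both-worlds guarantee. Its expected regret is at most $B_0$ against every adaptive adversary, for all $n$ and $N$ (Theorem~\ref{thm:regret}). Under their gap condition, it requests $O(\ln n\,\ln(Nn)/\Delta^2)$ labels (Theorem~\ref{thm:gap}). We also determine the least label complexity compatible with this regret guarantee on each i.i.d.\ stream $P$ with a unique best expert, and the same forecaster attains it (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It equals
\[
\begin{cases}
\big(\tfrac18C(P)+o(1)\big)\ln^2 n&\text{if no function of the advice beats the best expert,}\\[2pt]
\Theta(\ln n)&\text{otherwise.}
\end{cases}
\]
Here $C(P)$ is the value of an explicit optimization problem. Its supremum over streams with gap $\Delta$ lies between $\Delta^{-2}-1$ and $\Delta^{-2}$. Thus labels are needed \emph{less} often when the experts can be improved upon. In that case the forecaster earns negative regret, which pays for occasionally missing a change in the stream.

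We close this introduction with related work. For adaptive adversaries, \citet{cls05} sample at a fixed rate, which takes linearly many labels at regret $O(\sqrt n)$. Disagreement-based rules for expert advice appear in \citet{zhao13} and \citet{karimi21}. The latter obtain regret $2\sqrt{2n\ln N}$ against oblivious adversaries and $O(\sqrt{n\ln N}/\Delta)$ labels on i.i.d.\ streams. This is the best earlier gap-dependent bound we know of that comes with optimal-order worst-case regret. \citet{huang22} obtain small label complexity under noise conditions, but assume i.i.d.\ data throughout.

The closest ideas come from bandits. Playing the apparent winner, testing it at a decaying rate, and falling back on a worst-case algorithm is the design of \citet{bs12}. \citet{ac16} showed that robustness to adaptive adversaries forces stochastic bandit regret of order essentially $\ln^2 n$. From them we take the adversary that abandons its attack once noticed, and the idea of paying for missed detections with negative regret. They use the latter for pseudo-regret. Here, aggregating the advice makes it work for expected regret in adaptive environments. Our constant is in the spirit of \citet{gl97}. Our tests bet on doubly robust loss estimates, as in \citet{ws22} and \citet{xu24}, and the link between bets and relative entropy goes back at least to \citet{ht10}.

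\section{Setting}

The horizon $n\ge3$ and the number of experts $N\ge2$ are known. Round $t\in[n]$ proceeds as follows.
\begin{itemize}
\item The environment picks a label $y_t\in\{0,1\}$ and advice $\f_t=(f_{1,t},\dots,f_{N,t})\in\{0,1\}^N$, and shows $\f_t$.
\item Using fresh randomness, the forecaster predicts $\hat y_t\sim\mathrm{Ber}(p_t)$ and chooses $Z_t\in\{0,1\}$.
\item The label is disclosed only if $Z_t=1$.
\end{itemize}
An \emph{oblivious} environment fixes all pairs $z_t=(\f_t,y_t)$ in advance, possibly at random. An \emph{adaptive} environment may base $z_t$ on the entire history $\F_{t-1}$ of the preceding rounds. With $\ell(x,y)=\ind{x\ne y}$ and $\ell_{i,t}=\ell(f_{i,t},y_t)$, the regret and the label complexity are
\[
R_n=\sum_{t=1}^n\ell(\hat y_t,y_t)-\min_{i\in[N]}\sum_{t=1}^n\ell_{i,t}\ ,\qquad S_n=\sum_{t=1}^nZ_t\ .
\]
The \emph{regret on an interval} $I$ of rounds means $\max_i\sum_{t\in I}(|p_t-y_t|-\ell_{i,t})$. It is subadditive over intervals, and for $I=[n]$ its expectation is $\E[R_n]$. We write $z=(\f,y)$ for a generic pair, $x_+=\max(x,0)$, and $\kl(p,q)$ for the relative entropy between Bernoulli distributions.

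\subsection{Exponential weights in adaptive environments}

The forecaster of \citet{che23} runs exponential weights with learning rate $\eta$ on the estimates $\ell_{i,t}Z_t/q_t$. If $A_t$ is the weighted fraction of experts that predict $1$, it sets $p_t=A_t$ and queries with probability
\[
q_t=\min\{4A_t(1-A_t)+\eta/3,\,1\}\ .
\]
Their Theorems 2 and 3 bound $\E[R_n]$ by $\ln(N)/\eta+n\eta/8$ and, under a gap $\Delta$, bound $\E[S_n]$ by $\frac{50}{\eta\Delta^2}\ln\frac{N\ln n}{\eta}+3\eta n+1$. The regret proof treats the best expert in hindsight as unaffected by the queries. This is legitimate for oblivious environments, and the restriction turns out to be essential.

\begin{theorem}\label{thm:fail}
Let $N=2$ and $\eta=\sqrt{8\ln(2)/n}$. There are adaptive environments in which the above forecaster has $\E[R_n]=\Omega(n^{3/4})$.
\end{theorem}

The proof is in Appendix~\ref{app:fail}. The adversary lets one expert build a lead, and reverses the labels only if the forecaster has overestimated that lead.

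\section{Regret bounds with full information}

To meet the bound $B_0$ exactly, we need a fallback that does slightly better. Let $\Sigma_k$ be a sum of $k$ independent variables, each uniform on $\{-\frac12,\frac12\}$, and put
\[
V_k=\inf_{x\in\mathbb R}\big\{x+N\,\E(\Sigma_k-x)_+\big\}\ .
\]

\begin{lemma}\label{lem:full}
For each $k\ge1$, there is a full-information forecaster whose regret on $[t]$ is at most $V_k$ for every $t\le k$ and every sequence. Moreover, for an absolute constant $c_0>0$,
\[
0\le V_k\le\sqrt{k\ln(N)/2}-c_0\sqrt{k/\ln N}\ .
\]
\end{lemma}

The proof, in Appendix~\ref{app:full}, uses a random-playout potential of the kind found in \citet{cb97} and \citet{rss12}.

\section{General regret bounds with selective sampling}

Fix a regret budget $B\ge B_0$. This includes $B=\ln(N)/\eta+n\eta/8$ for every $\eta>0$. The \emph{reserve} $\rho=B-V_n$ satisfies
\begin{equation}\label{eq:rho}
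\rho\ge c_0\sqrt{n/\ln N}\qquad\text{and}\qquad c_0B/\ln N\le\rho\le B\ .
\end{equation}
The forecaster has three stages. Each starts when the previous one ends, and play stops after round $n$. The first two may each spend half of the reserve.

\paragraph{Stage 1.}
This stage is skipped if $n$ is below a threshold $n_0(N)$ given later. Put $M=\ln\ln n$. During a \emph{pilot} of $n_1=\lceil\ln n\rceil$ rounds, follow expert~1 and query every label. Let $\hat P$ be the empirical distribution of the observed pairs, and $\hat\Delta$ the difference between the two smallest expert risks under $\hat P$. Let $\hat g$ minimize the risk under $\hat P$ among all maps $\{0,1\}^N\to\{0,1\}$, and set
\[
\hat\gamma=\min_i\E_{\hat P}\big[\ell(f_i,y)-\ell(\hat g(\f),y)\big]\ .
\]
Continue in \emph{credit mode} if $\hat\gamma\ge1/M$, and in \emph{audit mode} otherwise. In either mode, end the stage as soon as the number of queries after the pilot is at least the \emph{cap} $\min\{M,\hat\Delta^{-2}\}\ln^2n$.

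\paragraph{Credit mode.}
Put $\beta=\hat\gamma/4$ and start with credit $W=W_0=\rho/4$. While $W\ge W_0/\ln n$, play a block of $l=\lfloor\beta W/4\rfloor$ rounds. In the block, predict $\hat g(\f_t)$ and query with probability $q=N/(\beta^2l)$. Let $\hat D$ be the value of
\[
\min_i\sum_{t\text{ in the block}}\frac{Z_t}{q}\big(\ell_{i,t}-\ell(\hat g(\f_t),y_t)\big)
\]
clipped to $[-l,l]$, and replace $W$ by $W+\hat D-\beta l$. The stage ends if $W<W_0/\ln n$.

\paragraph{Audit mode.}
Here the forecaster follows one expert and periodically verifies that it is still ahead. The sampling rates and the tests are described by a plan.

\begin{definition}\label{def:plan}
A \emph{plan} $\Pi$ consists of an expert $j$, a function $a:\{0,1\}^N\to(0,\infty)$ and, for each $i\ne j$, a number $u_i>0$ and a function $c_i:[0,1]\times\{0,1\}^N\to[-1,1]$. With $x_i(z)=\ell(f_i,y)-\ell(f_j,y)$, set
\[
b_i(s,z)=1+\frac{u_is}{a(\f)}\big(x_i(z)-c_i(s,\f)\big)\ ,\qquad
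h_i(s,z)=u_ic_i(s,\f)+\frac{a(\f)}{s}\ln b_i(s,z)\ ,
\]
and $J_i(\Pi,P)=\int_0^1\E_P[h_i(s,z)]\,ds$. The plan is \emph{admissible} if $a$ and all $u_i$ take values in $[1/M,M]$, all $b_i$ are at least $1/M$, and all $c_i$ are $M$-Lipschitz in $s$.
\end{definition}

Among admissible plans with $\min_{i\neq j}J_i(\Pi,\hat P)\ge1+2/M$, choose one that minimizes $\E_{\hat P}[a(\f)]$ to within $1/M$. If there is none, end the stage. Otherwise follow expert $j$. Put
\[
\delta=M^{-4},\qquad T_0=\lfloor\rho/4\rfloor,\qquad T_{k+1}=\lfloor(1+\delta)T_k\rfloor,\qquad\lambda_T=\ln(T/T_0)+\sqrt{\ln n}\ .
\]
The times $T_k<n$ are the \emph{checkpoints}. In round $t$, draw $U_t$ uniformly from $[0,1]$. For each checkpoint $T$ with $\delta T<t\le T$, let $Z_t^T=\ind{U_t\le\lambda_Ta(\f_t)/t}$, and query if one of these indicators equals $1$. After round $T$, the audit is \emph{passed} if, for all $i\ne j$,
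\begin{equation}\label{eq:audit}
\Gamma_{i,T}:=\sum_{\delta T<t\le T}\Big[Z_t^T\ln b_i(t/T,z_t)+\frac{u_i\lambda_T}{T}\,c_i(t/T,\f_t)\Big]\ \ge\ (1+2\delta u_i)\lambda_T\ .
\end{equation}
The stage ends at the first failed audit.

We choose $n_0(N)$ so that the following hold for all $n\ge n_0(N)$ and $B\ge B_0$: $M\ge1$; $MN\le n_1\le\delta T_0$; all query probabilities above are well defined and at most $1$; and there are at most $e^{\sqrt{\ln n}}/(2N)$ checkpoints. This is possible by \eqref{eq:rho}, which in particular makes the number of checkpoints $O(M^4\ln n)$.

\paragraph{Stage 2.}
Put $\Lambda=\ln(2Nn^3)$. For $k=0,1,\dots$, as long as $84\Lambda2^k\le\rho$, run a \emph{trial} with $\epsilon=2^{-k}$ and $m=\lceil16\Lambda/\epsilon^2\rceil$. The trial first plays $m$ fully observed rounds with the forecaster of Lemma~\ref{lem:full} for horizon $m$. It then follows an expert $j$ with the least loss in those rounds. Numbering the subsequent rounds $s=1,2,\dots$, it queries with probability $q_s=m/(m+s)$. The trial ends once
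\[
\hat D_{i,s}:=\sum_{r\le s}\frac{Z_r}{q_r}(\ell_{i,r}-\ell_{j,r})<\frac{\epsilon(s-m)}2\qquad\text{for some }i\ne j\ .
\]

\paragraph{Stage 3.}
Query all remaining labels and use the forecaster of Lemma~\ref{lem:full} for horizon $n$.

\begin{theorem}\label{thm:regret}
For all $N\ge2$, $n\ge3$ and $B\ge\sqrt{n\ln(N)/2}$, this forecaster satisfies $\E[R_n]\le B$ in every adaptive environment.
\end{theorem}

The proof is in Appendix~\ref{app:regret}. It works for every outcome of the pilot, so a misleading pilot cannot break the guarantee.

\section{Label complexity}

We begin with the condition of \citet[Thm.~3]{che23}: for some expert $i^*$,
\begin{equation}\label{eq:gap}
\E[\ell_{i,t}-\ell_{i^*,t}\mid\F_{t-1}]\ge\Delta>0\qquad\text{almost surely, for all }i\ne i^*\text{ and }t\in[n]\ .
\end{equation}

\begin{theorem}\label{thm:gap}
There is an absolute constant $K$ such that, if \eqref{eq:gap} holds and $n\ge K\ln N\,\ln^2(Nn)/\Delta^2$, the forecaster of Theorem~\ref{thm:regret} satisfies
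\[
\E[S_n]\le\frac{K\ln n\,\ln(Nn)}{\Delta^2}\ .
\]
\end{theorem}

The proof is in Appendix~\ref{app:gap}. For smaller $n$, the trivial bound $S_n\le n$ is already within logarithmic factors of $\Delta^{-2}$.

Now let the pairs $z_t$ be i.i.d.\ with law $P$. Assume that the best expert $i^*$ is unique, and let $\Delta>0$ be its margin over the second best. Put
\[
\mu(\f)=P(y=f_{i^*}\mid\f)\ ,\qquad d_i(\f)=\ind{f_i\ne f_{i^*}}\ ,
\]
with $\mu=1/2$ off the support of $\f$. We call $P$ \emph{well specified} if $\mu\ge1/2$ everywhere. This says that no function of the advice has smaller risk than expert $i^*$, and it holds whenever the Bayes classifier is one of the experts. Otherwise $P$ is \emph{misspecified}. An example is three experts that err independently with probabilities $0.2$, $0.25$ and $0.25$, since their majority vote has risk $0.1375$.

An adversary can overturn the lead of $i^*$ by time $T$ by making it correct with probability $\nu(t/T,\f_t)$ instead of $\mu(\f_t)$. The following constant measures the cheapest sampling rule that notices every such attempt.

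\begin{definition}\label{def:C}
A \emph{reversal} is a function $\nu:[0,1]\times\{0,1\}^N\to[0,1]$, continuous in its first argument, such that
\[
G_i(\nu):=\int_0^1\E_P\big[d_i(\f)(2\nu(s,\f)-1)\big]\,ds<0\qquad\text{for some }i\ne i^*\ .
\]
A function $a:\{0,1\}^N\to[0,\infty)$ is \emph{feasible} if every reversal satisfies
\[
I(a,\nu):=\int_0^1\E_P\big[a(\f)\kl(\mu(\f),\nu(s,\f))\big]\frac{ds}s\ \ge\ 1\ .
\]
We set $C(P)=\inf\{\E_P[a(\f)]:a\text{ is feasible}\}$.
\end{definition}

\begin{lemma}\label{lem:C}
We have $0<C(P)\le\Delta^{-2}$. If the advice is constant and every other expert contradicts $i^*$, then also $C(P)\ge\Delta^{-2}-1$.
\end{lemma}

The proof is in Appendix~\ref{app:C}. In our two main results on label complexity, $N$ and $P$ are fixed and $n\to\infty$. The budget $B$ may depend on $n$, subject to $B_0\le B\le n^\alpha$ for some fixed $\alpha<1$ and all large $n$.

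\begin{theorem}\label{thm:upper}
The forecaster of Theorem~\ref{thm:regret}, which does not know $P$, satisfies
\[
\E[S_n]\le\begin{cases}\big(\frac12C(P)+o(1)\big)\ln^2(n/B)&\text{if $P$ is well specified,}\\ O(\ln n)&\text{if $P$ is misspecified.}\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Consider any forecasters, possibly designed for $P$, that have $\E[R_n]\le B$ in every adaptive environment. On i.i.d.\ data with law $P$,
\[
\E[S_n]\ge\begin{cases}\big(\frac12C(P)-o(1)\big)\ln^2(n/B)&\text{if $P$ is well specified,}\\ \Omega(\ln n)&\text{if $P$ is misspecified.}\end{cases}
\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}, and the intuition is as follows. A reversal that goes unnoticed until time $T$ costs regret of order $T$. In the well-specified case nothing offsets this, so it may be missed only with probability about $B/T$. That requires a sampling rate of $a(\f_t)\ln(t/B)/t$ with $a$ feasible, and these rates sum to $\frac12\E_P[a]\ln^2(n/B)$. In the misspecified case, the credit grows geometrically, and a bounded number of labels per block is enough.

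For $B=B_0$, we have $\frac12\ln^2(n/B)\sim\frac18\ln^2n$. In particular, every i.i.d.\ stream with gap $\Delta$ is handled with at most $(1+o(1))\ln^2(n)/(8\Delta^2)$ labels, and the constant $1/8$ cannot be lowered.

\section{Discussion and outlook}

The classical regret bound can be kept against adaptive adversaries with polylogarithmically many labels under a gap. On i.i.d.\ streams, the exponent of the logarithm depends only on whether the advice can be aggregated to beat the best expert.

Several limits remain. Stage~1 is an asymptotic device: $n_0(N)$ is very large, and we have not tried to compute plans efficiently. Theorems~\ref{thm:regret} and~\ref{thm:gap} remain true if that stage is omitted. We have not determined the leading constant for misspecified streams. We also do not treat the variant of \eqref{eq:gap} in the appendix of \citet{che23}, where the gap holds only on average over time. Finally, the $\ln^2n$ lower bound relies on adaptivity. If $\E[R_n]\le B$ is required only in oblivious environments, our argument gives just $\Omega(\ln n)$.

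\appendix

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

Let $\f_t=(1,0)$ in all rounds, and put $D_t=\sum_{r\le t}(2y_r-1)Z_r/q_r$. Then $A_t=1/(1+e^{-\eta D_{t-1}})$ and $q_t\ge\eta/3$. Let $m=\lfloor n/4\rfloor$ and $Y=D_m-m$. The environment plays $y_t=1$ for $t\le m$. It then plays $y_t=0$ in all remaining rounds if $0<Y\le m$, and $y_t=1$ otherwise.

We first show that $Y$ is typically large. For $t\le m$, since $(1-e^{-r})/r\ge1/4$ on $(0,3]$,
\[
\E[e^{-\eta D_{t-1}}-e^{-\eta D_t}\mid\F_{t-1}]=e^{-\eta D_{t-1}}q_t(1-e^{-\eta/q_t})\ge\tfrac\eta4(1-A_t)\ .
\]
Summing gives $\sum_{t\le m}\E[1-A_t]\le4/\eta$, so $\sum_{t\le m}\E[q_t]=O(\sqrt n)$. The variable $Y$ is a sum of martingale differences bounded by $3/\eta$, with conditional variances $1/q_t-1\le3/\eta$. Jensen's inequality and the martingale Rosenthal inequality give, respectively,
\[
\E[Y^2]\ge\frac{m^2}{\sum_{t\le m}\E[q_t]}-m=\Omega(n^{3/2})\ ,\qquad\E[Y^4]=O\big((n/\eta)^2+n/\eta^4\big)=O(n^3)\ .
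\]
By H\"older's inequality, $2\E[Y_+]=\E|Y|\ge\E[Y^2]^{3/2}/\E[Y^4]^{1/2}=\Omega(n^{3/4})$. Also $\E[Y\ind{Y>m}]\le\E[Y^2]/m=O(\sqrt n)$. Hence $\E[Y\ind{0<Y\le m}]=\Omega(n^{3/4})$.

Now condition on $\F_m$ with $0<Y\le m$. The function $\phi(D)=\eta^{-1}\ln(1+e^{\eta D})$ is convex, with $\phi'(D_{t-1})=A_t$. So $\E[\phi(D_t)\mid\F_{t-1}]\ge\phi(D_{t-1})-A_t$ for $t>m$. The expected loss of the forecaster after round $m$ is therefore
\[
\E\sum_{t>m}A_t\ge\phi(D_m)-\E[\phi(D_n)]\ge m+Y-\frac{\ln2}\eta-\E[(D_n)_+]\ .
\]
Here $D_n$ has mean at most $-m$ and variance at most $3n/\eta$. Since $(x-m)_+\le x^2/(4m)$, we get $\E[(D_n)_+]=O(\sqrt n)$. Expert~2 has total loss $m$, so the conditional expected regret is at least $Y-O(\sqrt n)$. For all other values of $Y$, expert~1 makes no mistakes and $R_n\ge0$. Taking expectations completes the proof.\qed

\section{Proof of Lemma~\ref{lem:full}}\label{app:full}

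For $v\in\mathbb R^N$ and $0\le t\le k$, let
\[
\Phi_t(v)=\inf_{x}\Big\{x+\sum_i\E(v_i+\Sigma_{k-t}-x)_+\Big\}\ .
\]
Then $\Phi_t(v)\ge\max_iv_i$ and $\Phi_0(0)=V_k$, so $V_k\ge0$. The function $\Phi_t$ is monotone, and adding a constant to all coordinates adds that constant to its value. It is therefore $1$-Lipschitz in the supremum norm.

Let $v_t$ have coordinates $\sum_{r\le t}(\frac12-\ell_{i,r})$. Given $\f_t$, let $\Phi^y$ be the value that $\Phi_t(v_t)$ takes if $y_t=y$, and predict with $p_t=(1+\Phi^1-\Phi^0)/2\in[0,1]$. Each coordinate moves by $+\frac12$ under one label and by $-\frac12$ under the other. Using a common $x$ in the two infima gives
\[
|p_t-y_t|-\tfrac12+\Phi_t(v_t)=\tfrac12(\Phi^0+\Phi^1)\le\Phi_{t-1}(v_{t-1})\ .
\]
Summing over rounds proves the regret bound.

It remains to bound $V_k$. If $k\le\ln N$, the choice $x=k/2$ gives $V_k\le k/2\le\frac12\sqrt{k\ln N}$, which suffices. Otherwise put $\eta=\sqrt{8\ln(N)/k}<\sqrt8$, $b=\sqrt{k\ln(N)/2}$ and $U=\eta(\Sigma_k-b)$. Hoeffding's lemma gives $\E[e^U]\le1/N$. Let $\tilde\E$ denote expectation under the measure with density proportional to $e^U$. The choice $x=b-1/\eta$ yields
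\[
V_k\le b-\frac1\eta\Big(1-\tilde\E\big[(1+U)_+e^{-U}\big]\Big)\ .
\]
Under the new measure, $U-\tilde\E U$ is a sum of independent centered terms bounded by $\sqrt8$. Its variance is $\sigma^2=2\ln(N)/\cosh^2(\eta/2)>1/4$, and its fourth moment is at most $3\sigma^4+8\sigma^2\le35\sigma^4$. Thus $\tilde\E[U^4]\le280\,\tilde\E[U^2]^2$. By the Paley--Zygmund inequality, $|U|\ge1/4$ with probability at least $1/500$. The function $(1+U)_+e^{-U}$ is always at most $1$, and is at most $0.98$ on this event. Hence $V_k\le b-1/(25000\,\eta)$.\qed

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Stage~3 has regret at most $V_n=B-\rho$. It suffices to bound the expected regret of each other stage by $\rho/2$. For Stage~1 we condition on the pilot.

\paragraph{Credit mode.}
If a block is cut short by the cap or the horizon, we compute $\hat D$ from the rounds played and update $W$ as usual. In a given block, let $D_i=\sum_t(\ell_{i,t}-\ell(\hat g(\f_t),y_t))$, let $\hat D_i$ be its importance-weighted estimate, and put $D=\min_iD_i$. The regret on the block is $-D$. Given the history before the block, $\hat D_i-D_i$ is a stopped martingale with second moment at most $l/q$. Since $D\in[-l,l]$, clipping does not increase the error. So, conditionally on that history,
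\begin{equation}\label{eq:block}
\E|\hat D-D|\le\E\max_i|\hat D_i-D_i|\le\sqrt{Nl/q}=\beta l\ .
\end{equation}
The expected change in credit is thus at most $\E[D]$. The credit stays positive, because a block lowers it by at most $5l/4<W$. Summing over blocks, their expected total regret is at most $W_0$. With the pilot, the stage costs at most $n_1+W_0\le\rho/2$.

\paragraph{Audit mode.}
Fix a checkpoint $T$ and $i\ne j$, and put $\theta=u_i\lambda_T/T$. For $\delta T<t\le T$, abbreviate $\xi_t=x_i(z_t)-c_i(t/T,\f_t)$. Since $U_t$ is independent of $\F_{t-1}$ and $z_t$,
\[
\E\big[b_i(t/T,z_t)^{Z_t^T}\mid\F_{t-1},z_t\big]=1+\frac{\lambda_Ta(\f_t)}t\cdot\frac{u_it}{Ta(\f_t)}\,\xi_t=1+\theta\xi_t\le e^{\theta\xi_t}\ .
\]
Hence the product of the factors $b_i(t/T,z_t)^{Z^T_t}e^{-\theta\xi_t}$, stopped when the stage ends, is a nonnegative supermartingale starting at $1$. If round $T$ is reached, its value is $\exp\big(\Gamma_{i,T}-\theta\sum_{\delta T<t\le T}x_i(z_t)\big)$.

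Call the audit at $T$ \emph{misleading} if it is passed although $\sum_{\delta T<t\le T}x_i(z_t)<2\delta T$ for some $i\ne j$. By \eqref{eq:audit}, the corresponding supermartingale then exceeds $e^{\lambda_T}$. This has probability at most $Ne^{-\lambda_T}$.

Let $\tau$ be the last round of the stage. If $\tau\le T_0$, the regret is at most $T_0$. Otherwise $T<\tau\le(1+\delta)T$ for a checkpoint $T$ whose audit was passed. Suppose that this audit is not misleading. Against any $i\ne j$, the rounds in $(\delta T,T]$ contribute at most $-2\delta T$, and there are at most $2\delta T$ other rounds. Against $j$, only the $n_1\le T_0$ pilot rounds contribute. So the regret is again at most $T_0$. If the audit is misleading, the regret is at most $2T$. The expected regret is therefore at most
\[
T_0+\sum_{\text{checkpoints }T}2TNe^{-\lambda_T}=T_0+\sum_{\text{checkpoints }T}2NT_0e^{-\sqrt{\ln n}}\le2T_0\le\rho/2\ .
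\]

\paragraph{Stage 2.}
We use the inequality of \citet{fr75} in the following form. If martingale differences are bounded in absolute value by $b$ and their conditional variances sum to at most $\sigma^2$, then their sum has absolute value at most $\sqrt{2\sigma^2\Lambda}+\frac23b\Lambda$ with probability at least $1-2e^{-\Lambda}$.

Consider the sampling part of a trial, given its past. Let $D_{i,s}=\sum_{r\le s}(\ell_{i,r}-\ell_{j,r})$, and let $\bar D_{i,s}$ be the same sum with each term replaced by its expectation given the preceding rounds. Both $\hat D_{i,s}-D_{i,s}$ and $\hat D_{i,s}-\bar D_{i,s}$ are martingales, and for both we may take $b=2(m+s)/m$ and $\sigma^2=(m+s)^2/m$. Note that $\sqrt{2\Lambda/m}+\frac43\Lambda/m\le\epsilon/2$. By a union bound, each of the statements
\begin{equation}\label{eq:freed}
|\hat D_{i,s}-D_{i,s}|\le\frac{\epsilon(m+s)}2\ \text{ for all }i,s\ ,\qquad|\hat D_{i,s}-\bar D_{i,s}|\le\frac{\epsilon(m+s)}2\ \text{ for all }i,s
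\end{equation}
fails with probability at most $2Nne^{-\Lambda}=n^{-2}$.

Under the first statement, $D_{i,s}\ge-\epsilon m$ at every $s$ at which the stopping rule is not triggered. The sampling part then has regret at most $\epsilon m+1$. Using $m\le17\Lambda/\epsilon^2$ and $\Lambda>4$, the expected regret of the whole trial is at most
\[
\sqrt{m\ln(N)/2}+\epsilon m+1+n\cdot n^{-2}\le21\Lambda2^k\ .
\]
The sum of these bounds over all $k$ with $84\Lambda2^k\le\rho$ is at most $\rho/2$.\qed

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

By the Azuma--Hoeffding inequality, $\hat\Delta<\Delta/2$ with probability at most $Ne^{-n_1\Delta^2/8}\le8N/(n_1\Delta^2)$. Because of the cap and $MN\le n_1$, the expected number of labels in Stage~1 is at most
\[
n_1+1+\frac{4\ln^2n}{\Delta^2}+\frac{8N}{n_1\Delta^2}M\ln^2n\le\frac{15\ln^2n}{\Delta^2}\ .
\]

Now condition on the history at the start of Stage~2. Let $k^*$ be the least $k\ge0$ with $2^{-k}\le\Delta$, so that $2^{k^*}\le2/\Delta$. For large $K$, the assumption on $n$ and \eqref{eq:rho} give $84\Lambda2^{k^*}\le\rho$, so trial $k^*$ is permitted. In that trial, $j\ne i^*$ with probability at most $Ne^{-m\epsilon^2/2}\le n^{-2}$, again by Azuma--Hoeffding. If $j=i^*$, then $\bar D_{i,s}\ge\epsilon s$ for all $i\ne j$. The second statement in \eqref{eq:freed} then gives $\hat D_{i,s}\ge\epsilon(s-m)/2$ throughout. So the forecaster gets past trial $k^*$ with probability at most $2n^{-2}$.

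A trial uses at most $m(1+\ln n)$ labels in expectation. The expected number of labels in Stages 2 and 3 is therefore at most
\begin{equation}\label{eq:later}
(1+\ln n)\sum_{k\le k^*}17\Lambda4^k+\frac2n\le\frac{92\Lambda(1+\ln n)}{\Delta^2}\ .
\end{equation}
Since $\Lambda\le3\ln(Nn)$, the theorem follows.\qed

\section{Proof of Lemma~\ref{lem:C}}\label{app:C}

We start with a reduction that is also needed for Theorem~\ref{thm:lower}. Call a reversal \emph{tame} if, for every $\f$, the map $s\mapsto\kl(\mu(\f),\nu(s,\f))$ is finite and continuous on $[0,1]$ and vanishes near $0$. Given any reversal $\nu$, put $\nu'=\mu+\chi(s)(\nu-\mu)$. Here $\chi:[0,1]\to[0,1-\epsilon]$ is continuous, zero on $[0,\epsilon]$, and equal to $1-\epsilon$ on $[2\epsilon,1]$. For small $\epsilon$, $\nu'$ is a reversal. It is tame, because $\nu'\ge\epsilon\mu$ and $1-\nu'\ge\epsilon(1-\mu)$. By convexity, $I(a,\nu')\le I(a,\nu)$. So feasibility only has to be checked on tame reversals.

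Applying this to $\nu\equiv0$ shows that a tame reversal exists. For it, $I(a,\nu')$ is at most a constant times $\E_P[a]$, which proves $C(P)>0$.

If $G_i(\nu)<0$, the Cauchy--Schwarz and Pinsker inequalities give
\[
\Delta\le\E_P[d_i(2\mu-1)]\le2\int_0^1\E_P|\mu-\nu|\,ds\le\Big(2\int_0^1\E_P(\mu-\nu)^2\frac{ds}s\Big)^{1/2}\le I(1,\nu)^{1/2}\ .
\]
Thus $a\equiv\Delta^{-2}$ is feasible.

For the last claim, we may assume $\Delta<1$, and we have $\mu=(1+\Delta)/2$. For $r$ slightly above $1$, $\nu(s)=\mu-r\Delta s$ is a reversal. For $v\in[1-\mu,\mu]$,
\[
\kl(\mu,v)=\int_v^\mu\frac{\mu-x}{x(1-x)}\,dx\le\frac{(\mu-v)^2}{2\mu(1-\mu)}\ .
\]
Letting $r\downarrow1$, every feasible $a$ satisfies $1\le a\Delta^2/(1-\Delta^2)$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first turn a feasible function into a plan.

\begin{lemma}\label{lem:plan}
Let $\epsilon\in(0,1)$ and $\kappa=(1+\epsilon)/(1-\epsilon)$. There is a plan $\Pi$, admissible for all large $M$, with $\E_P[a]\le\kappa^2(C(P)+\epsilon)$ and $\min_iJ_i(\Pi,P)\ge1+\epsilon$.
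\end{lemma}

\begin{proof}
Take $j=i^*$ and a strictly positive feasible $a$ with $\E_P[a]\le C(P)+\epsilon$. Fix $i\ne i^*$. For $u\ge0$, put $w=us\,d_i(\f)/a(\f)$ and
\[
\nu_u(s,\f)=\frac{2\mu}{1+2w+\sqrt{(1+2w-2\mu)^2+4\mu(1-\mu)}}\ .
\]
This is Lipschitz in $w$, equals $\mu$ at $w=0$, and tends to $0$ as $w\to\infty$. For $w>0$, it is the smaller root of $2w\nu^2-(1+2w)\nu+\mu$. That polynomial is nonpositive at $\mu$ and at $1/(2w)$, so $\nu_u\le\min\{\mu,1/(2w)\}$. The root equation can be written in either of the forms
\begin{equation}\label{eq:root}
\mu=\nu_u\big(1+2w(1-\nu_u)\big)\ ,\qquad1-\mu=(1-\nu_u)(1-2w\nu_u)\ .
\end{equation}
The map $u\mapsto uG_i(\nu_u)$ is continuous and vanishes at $0$. It tends to $-\infty$, because $G_i(\nu_u)\to-\E_P[d_i]<0$. Choose $u_i$ at which it equals $-\epsilon$. Then $\nu=\nu_{u_i}$ is a reversal. Set $c_i=d_i(2\nu-1)$.

If $d_i(\f)=1$, then given $\f$, $b_i$ equals $1+2w(1-\nu)$ with probability $\mu$ and $1-2w\nu\ge0$ otherwise. By \eqref{eq:root}, $\E_P[\ln b_i\mid\f]=\kl(\mu,\nu)$. If $d_i(\f)=0$, both sides of this identity are zero. Hence
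\[
J_i=u_iG_i(\nu)+I(a,\nu)\ge1-\epsilon\ .
\]
Finally, replace $a$ by $\kappa^2a$ and each $u_i$ by $\kappa u_i$, keeping $c_i$. Then $b_i$ becomes $b_i'=1+(b_i-1)/\kappa\ge1-1/\kappa>0$, so the new plan is admissible for large $M$. By concavity, $\ln b_i'\ge\kappa^{-1}\ln b_i$. The new value of $J_i$ is thus at least $\kappa(1-\epsilon)=1+\epsilon$.
\end{proof}

Call the pilot \emph{accurate} if $\|\hat P-P\|_1\le(\ln n)^{-1/4}$. By Hoeffding's inequality, it is inaccurate with probability $e^{-\Omega(\sqrt{\ln n})}$. By the cap and \eqref{eq:later}, this event contributes $o(1)$ to $\E[S_n]$. From now on we condition on an accurate pilot, and all estimates are uniform over such pilots. By \eqref{eq:later},
\begin{equation}\label{eq:split}
\E[S_n]\le\E[\text{labels in Stage 1}]+\P(\text{Stage 1 ends before round }n)\cdot O(\ln^2n)\ .
\end{equation}
Let $\gamma$ be the risk of $i^*$ minus the least risk of any function of the advice. Then $\hat\gamma=\gamma+O((\ln n)^{-1/4})$. For large $n$, the forecaster therefore uses audit mode if $P$ is well specified ($\gamma=0$), and credit mode otherwise.

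\paragraph{Well-specified case.}
In an admissible plan, $|\ln b_i|\le M|b_i-1|$, so $|h_i|\le3M^2$. Uniformly over admissible plans, replacing $P$ by $\hat P$ therefore changes $J_i$ and the mean of $a$ by $o(1/M)$. For each fixed $\epsilon$, the plan of Lemma~\ref{lem:plan} is thus eventually a candidate. It follows that the chosen plan exists and satisfies
\[
\E_P[a]\le C(P)+o(1)\ ,\qquad\min_iJ_i(\Pi,P)\ge1+2/M-o(1/M)\ .
\]
We analyze the audit mode as if it were never ended. The rounds are then independent, and the real run agrees with this one until it ends.

Round $t$ can be queried only if $t>\delta T_0$, and then with probability at most $\lambda_{t/\delta}\E_P[a]/t$. By \eqref{eq:rho}, $\ln(n/(\delta T_0))=\ln(n/B)+O(\ln M)$. Also $\ln(n/B)\ge(1-\alpha)\ln n$. The expected number of queries is therefore at most
\begin{equation}\label{eq:count}
\E_P[a]\sum_{\delta T_0<t\le n}\frac{\ln(t/(\delta T_0))+\sqrt{\ln n}}t\le\big(\tfrac12C(P)+o(1)\big)\ln^2(n/B)\ .
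\end{equation}
By Lemma~\ref{lem:C} and $B\ge B_0$, this is at most $(\frac18+o(1))\Delta^{-2}\ln^2n$. The cap is $(1+o(1))\Delta^{-2}\ln^2n$. By Chebyshev's inequality, it is reached with probability $o(1)$.

Next consider the audits. On $[\delta,1]$, the function $h_i$ is $M^{O(1)}$-Lipschitz in $s$. Hence
\[
\frac{\E[\Gamma_{i,T}]}{\lambda_T}=\frac1T\sum_{\delta T<t\le T}\E_P[h_i(t/T,z)]\ge J_i(\Pi,P)-3M^2\delta-\frac{M^{O(1)}}{T}\ge1+2\delta u_i+\frac1M
\]
for large $n$. The summands of $\Gamma_{i,T}$ are independent and bounded by $M^{O(1)}$. Their variances sum to at most $M^{O(1)}\lambda_T$, because $\sum_t\P(Z_t^T=1)\le M\lambda_T/\delta$ and $u_i\lambda_T/T\le1$. By Bernstein's inequality, \eqref{eq:audit} fails with probability at most $\exp(-\sqrt{\ln n}/M^{O(1)})$. There are $O(M^4\ln n)$ pairs $(i,T)$, so some audit fails with probability $o(1)$. Now \eqref{eq:split} and \eqref{eq:count} give the claim.

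\paragraph{Misspecified case.}
Here $\beta=\gamma/4+o(1)$, and under $P$ the rule $\hat g$ beats each expert by at least $4\beta-o(1)$. Ignore the cap and the horizon for the moment. Block lengths tend to infinity uniformly. So for each block, given its past,
\[
\E[D]\ge(4\beta-o(1))l-\sqrt{Nl}\ge3\beta l\ .
\]
Let $\xi=(\hat D-\beta l)/W$ be the relative change in credit. By \eqref{eq:block}, $\E[\xi]\ge\beta l/W$. Also $\beta/8\le l/W\le\beta/4$ and $|\xi|\le\frac54l/W\le\frac12$. Using $1/(1+\xi)\le1-\xi+2\xi^2$,
\[
\E\Big[\frac1{1+\xi}\Big]\le1-\Big(1-\frac{25}{32}\Big)\frac{\beta l}W\le1-\frac{\beta^2}{40}\ .
\]
Let $W_k$ be the credit after $k$ blocks, and $\zeta$ the first $k$ with $W_k<W_0/\ln n$. Then $W_0/W_{k\wedge\zeta}$ is a nonnegative supermartingale, so $\P(\zeta<\infty)\le1/\ln n$. Moreover, $\E[\ind{\zeta>k}W_0/W_k]\le(1-\beta^2/40)^k$.

Block $k+1$ can be completed within the horizon only if $\zeta>k$ and $W_k\le8n/\beta$. By Markov's inequality, this has probability at most $\frac{8n}{\beta W_0}(1-\beta^2/40)^k$. The expected number of blocks started is therefore $O(\ln n)$. Each uses at most $N/\beta^2$ labels in expectation, so Stage~1 uses $O(\ln n)$ labels in expectation. The cap is at least $\ln^2n$, so it is reached with probability $O(1/\ln n)$. Thus Stage~1 ends early with probability $O(1/\ln n)$, and \eqref{eq:split} gives $\E[S_n]=O(\ln n)$.\qed

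\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\P$ and $\E$ refer to i.i.d.\ data with law $P$. Let $\Q$ refer to independent rounds with the same distribution of advice, in which $y_t=f_{i^*,t}$ with probability $\nu_t(\f_t)$. By the chain rule, the relative entropy between the two laws of $(\f_t,\hat y_t,Z_t,Z_ty_t)_{t\le T}$ is the left side of \eqref{eq:kl} below. By data processing, for any event $E$ determined by these variables,
\begin{equation}\label{eq:kl}
\sum_{t\le T}\E\big[Z_t\kl(\mu(\f_t),\nu_t(\f_t))\big]\ge\kl(\P(E),\Q(E))\ge\P(E)\ln\frac1{\Q(E)}-\ln2\ .
\end{equation}

\paragraph{The logarithmic bound.}
Fix $i\ne i^*$. With probability tending to one, experts $i$ and $i^*$ disagree in at least $\Delta n/2$ rounds. So for large $n$, there is $j\in\{i,i^*\}$ such that the event $E$ that $\hat y_t\ne f_{j,t}$ in at least $\Delta n/4$ rounds has $\P(E)\ge1/3$. Under $\Q$, let $y_t=f_{j,t}$ with probability $3/4$. Each departure from expert $j$ then costs $1/2$ in expected regret, so $\Q(E)\le8B/(\Delta n)$. Each relative entropy on the left of \eqref{eq:kl} is at most $\ln4$. Hence $\E[S_n]=\Omega(\ln n)$.

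\medskip
For the rest of the proof, let $P$ be well specified and put $L=\ln(n/B)$, which is of order $\ln n$. We may assume that $\liminf\E[S_n]/L^2$ is finite, and we work along a subsequence that attains it. On the support of $\f$, define
\[
a_n(\f)=\frac2{L^2}\sum_{t\le n}\P(Z_t=1\mid\f_t=\f)\ ,\qquad\text{so that}\qquad\E[S_n]=\tfrac12L^2\,\E_P[a_n]\ .
\]
Passing to a further subsequence, $a_n$ converges to some $a$. It suffices to prove that $a$ is feasible.

\paragraph{Step 1: the forecaster follows the best expert.}
Put $H=B\ln^3n$. Let $E_T$ be the event that $\hat y_t\ne f_{i^*,t}$ in at most $H$ of the first $T$ rounds. Take $\Q$ with $\nu_t=\max\{\mu,\frac12+\ln^{-2}n\}$. Under $\Q$, each departure from $i^*$ costs at least $2\ln^{-2}n$ in expected regret. By Markov's inequality, $\Q(E_n)\ge1-1/(2\ln n)$. For large $n$, $\nu_t$ differs from $\mu$ only where $\mu=1/2$. The left side of \eqref{eq:kl} is thus $O(\E[S_n]\ln^{-4}n)=o(1)$. By Pinsker's inequality, $\P(E_n)\to1$. Note that $\P(E_T)\ge\P(E_n)$ for all $T\le n$.

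\paragraph{Step 2: reversals must be noticed.}
Fix a tame reversal $\nu$, in the sense of Appendix~\ref{app:C}, with $G_i(\nu)=-3g<0$. For an integer $T\in[B,n]$, let $\Q_T$ correspond to $\nu_t=\nu(t/T,\cdot)$ for $t\le T$. For large $n$, uniformly in $T$, the sum $\sum_{t\le T}(\ell_{i,t}-\ell_{i^*,t})$ has mean at most $-2gT$ under $\Q_T$. By Hoeffding's inequality, it exceeds $-gT$ with probability at most $e^{-g^2T/2}$.

Consider the adaptive environment that follows $\Q_T$ until round $T$ is over, or until the forecaster has departed from $i^*$ more than $H$ times. After that, it sets all advice and all labels to $0$, so the regret cannot decrease. In this environment $R_n\ge-H-1$ always, by comparison with $i^*$. If $E_T$ occurs and the sum above is at most $-gT$, then $R_n\ge gT-H$, by comparison with $i$. On $E_T$, the first $T$ rounds coincide with those under $\Q_T$. The regret guarantee therefore gives
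\[
B\ge gT\big(\Q_T(E_T)-e^{-g^2T/2}\big)-H-1\ ,
\]
so $\Q_T(E_T)=O(B\ln^3(n)/T)$. Write $\psi(s,\f)=\kl(\mu(\f),\nu(s,\f))$. By Step~1 and \eqref{eq:kl}, uniformly over integers $T\in[B,n]$,
\begin{equation}\label{eq:scale}
\sum_{t\le T}\E\big[Z_t\,\psi(t/T,\f_t)\big]\ge\ln(T/B)-o(L)\ .
\end{equation}

\paragraph{Step 3: averaging over time scales.}
Multiply \eqref{eq:scale} by $1/T$ and sum over $T$. The right side becomes $(\frac12-o(1))L^2$. On the left, $Z_t$ is multiplied by
\[
\sum_{\max(t,B)\le T\le n}\frac{\psi(t/T,\f_t)}T\ .
\]
By tameness, $\psi$ is continuous and vanishes for $s\le\epsilon$, for some $\epsilon>0$. This coefficient is therefore zero for $t\le\epsilon B$. For $t>\epsilon B$, it is at most a Riemann sum of mesh $1/t$ for
\[
\int_1^{1/\epsilon}\psi(1/r,\f_t)\frac{dr}r=\int_0^1\psi(s,\f_t)\frac{ds}s\ ,
\]
and the error tends to zero uniformly. Dividing by $L^2/2$ gives $I(a_n,\nu)+o(1)\,\E_P[a_n]\ge1-o(1)$. In the limit, $I(a,\nu)\ge1$.

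This holds for every tame reversal, so $a$ is feasible by Appendix~\ref{app:C}. Hence $\lim\E_P[a_n]=\E_P[a]\ge C(P)$.\qed

\end{document}
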